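# Minimax-Optimal Exploration in Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety constraints are often easier to demonstrate than to write down. Inverse Constrained Reinforcement Learning (ICRL) recovers the set of cost functions that explain an expert's behavior. Yue, Li and Liu (2025a) analyze exploration for this problem and obtain a sample bound of order $Z^2SAH^6/\varepsilon^2$, leaving lower bounds open. Here $S$ and $A$ count states and actions, $H$ is the effective horizon, and $Z$ bounds the ratio of cost advantages to reward advantages. We show that for small $\varepsilon$ the minimax sample complexity is
$$\widetilde\Theta\big(Z^2SH^3\,(A(1+\Delta)+H^2)/\varepsilon^2\big),$$
where $\Delta$ is the largest absolute reward advantage. We also treat the feasible set with no bound on the ratio. If costs have scale $C$ and nonzero advantages have size at least $g$, its minimax sample complexity is $\widetilde\Theta\big(CSH^3(A+H)/(g^2\varepsilon)\big)$. One online algorithm attains both rates. It needs no generative model or reachability assumption, and its guarantee holds for all policies at once.

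## 1. Introduction

In Constrained Reinforcement Learning (CRL), an agent maximizes reward while keeping a cumulative cost within a budget. The cost is seldom available in practice. ICRL infers it from an expert who is known to respect it (Scobee & Sastry, 2020; Malik et al., 2021). Since many costs explain the same behavior, a natural target is the whole *feasible cost set*.

When the dynamics are unknown, the learner must explore to estimate this set. Yue et al. (2025a) describe the set through the expert's reward advantage and propose two exploration algorithms, BEAR and PCSE. Their main bounds grow with the sixth power of the effective horizon, and their accuracy criterion tests only optimal policies. The stopping rule of BEAR also requires many visits to every state-action pair, however hard it is to reach.

This paper determines the sample complexity up to logarithmic factors, under a criterion that tests every policy.

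| Target | Yue et al. (2025a), upper bound | This paper, upper and lower bound |
|---|---|---|
| Feasible set with ratio at most $Z$ | $Z^2SAH^6/\varepsilon^2$ | $Z^2SH^3(A(1+\Delta)+H^2)/\varepsilon^2$ |
| Unrestricted ratio, gap $g$ | not analyzed separately | $CSH^3(A+H)/(g^2\varepsilon)$ |

In the first row, the gain is a factor of order $\min\{AH,\ H^3/(1+\Delta)\}$. Sections 5 and 6 give the parameter ranges. For hard constraints, our target is the set studied by Yue et al. For soft constraints, we bound the cost before potential shaping, whereas they bound it after shaping. Proposition 4.4 shows that the latter set cannot be learned online under our criterion.

Our algorithm, Stage-based Coverage with Expert Rollouts (SCOUT), has two parts: 1) it estimates the expert's value once per state, so that all actions share this expensive step, and 2) it explores by seeking the pairs whose advantage is still uncertain. The lower bounds show that the price of each part is unavoidable.

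## 2. Related Work

**Exploration in Inverse Reinforcement Learning (IRL).** Metelli et al. (2021) began the statistical study of feasible reward sets, and Lindner et al. (2022) extended it to online exploration. Metelli et al. (2023) proved minimax rates with a generative model. Zhao et al. (2024) gave online guarantees for all policies by comparing rewards that share a parameter, a device we also use. Minimax rates are also known for reward classification (Lazzati et al., 2024) and for payoff sets in games (Barbara et al., 2026). A feasible cost set differs from these objects because it depends on the advantage function of a given reward, which must itself be estimated.

**Inverse Constrained Reinforcement Learning.** The closest work is Yue et al. (2025a), whose main results are their Theorems 5.5 and 5.6. The printed bound for BEAR has no factor $SA$. Its proof bounds the count of one pair and then sums over pairs, so we restore this factor when comparing. The bound for PCSE is the minimum of that bound and a second term. The second term divides by the smallest squared optimal cost advantage, which is zero at a cost-optimal action, so we compare with the first. Yue et al. (2025b) compare ICRL with reward correction under a generative model. We know of no earlier lower bound for feasible cost sets.

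**Reward-Free Exploration.** Our exploration rule builds on reward-free and reward-agnostic RL (Jin et al., 2020; Zhang et al., 2020a; Li et al., 2024). Bonuses of order $1/N$ come from Ménard et al. (2021). Ridel & Cohen (2026) feed decreasing rewards of this kind to an online learner, with a lower-order term quadratic in $S$. Wu et al. (2022) obtain $1/\varepsilon$ rates for forward RL under a gap.

We borrow several further tools:

- optimistic and stage-based Q-learning (Jin et al., 2018; Zhang et al., 2020b);
- rollouts for advantage estimation (Kakade & Langford, 2002);
- total variance bounds (Azar et al., 2013);
- product martingales, as used in estimation by betting (Waudby-Smith & Ramdas, 2024);
- tree-shaped hard instances (Domingues et al., 2021).

## 3. Preliminaries

**Notation.** Products and inequalities between functions are entrywise. We write $m^+=\max\{1,m\}$, and $\mathrm{clip}_I$ for the projection onto a closed interval $I$. The symbol $\widetilde O$ hides logarithmic factors, including $\log(1/\delta)$.

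**Constrained Markov Decision Process (CMDP).** There are $S$ states, $A$ actions, an unknown kernel $P$, a known reward $r\in[0,1]^{\mathcal S\times\mathcal A}$, an initial state $s_0$ and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. For $V\in\mathbb R^{\mathcal S}$, let $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $(EV)(s,a)=V(s)$.

The occupancy of a policy $\pi$ from $s_0$ is $d^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a)$. It has total mass $H$. We use the seminorm
$$\|f\|_*=\sup_\pi\langle d^\pi,|f|\rangle,$$
where the supremum includes history-dependent policies.

**Constrained Reinforcement Learning.** Given a cost $c$ and a budget $\epsilon$, CRL maximizes $\langle d^\pi,r\rangle$ subject to $\langle d^\pi,c\rangle\le\epsilon$. The constraint is *hard* if $\epsilon=0$ and *soft* if $\epsilon>0$. We write $C$ for the cost scale and consider accuracies $\varepsilon\le CH$.

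**Value and advantage functions.** Let $Q^{f,\pi}$ be the action-value function of $f$ under $\pi$. An ICRL problem $\mathfrak P$ consists of the model without its cost and a stationary expert policy $\pi^E$, which may be stochastic. Let $V^E$ be the expert's reward value, and put
$$A^E=r+\gamma PV^E-EV^E,\qquad \Delta=\|A^E\|_\infty\le H,\qquad \sigma^2(s,a)=\gamma^2\,\mathrm{Var}_{P(\cdot|s,a)}(V^E).$$

**Interaction.** The learner starts at $s_0$. At each step it may request an expert action at its current state. It then acts and observes the next state. Each step is one sample, and the learner may reset to $s_0$ at any time.

## 4. Learning Feasible Constraints

This section defines the target sets and reduces their recovery to the estimation of $A^E$.

### 4.1 Feasible Costs in CMDP

Yue et al. (2025a, Lemma 4.5) represent feasible costs as $\zeta A^E+(E-\gamma P)V$. The first term is the cost advantage. The second is potential shaping (Ng et al., 1999). We take this representation as our definition.

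**Definition 4.1** (Feasible Cost Set). Fix a closed interval $I$ with $[0,C/2]\subseteq I\subseteq[-C,C]$ and a nonempty set $\mathcal V\subseteq\mathbb R^{\mathcal S}$, both known. For $Z\in(0,\infty]$, let
$$\mathcal C^Z_{\mathfrak P}=\big\{\mathrm{clip}_I(\zeta A^E)+(E-\gamma P)V:\ \zeta\in\mathbb R^{\mathcal S\times\mathcal A},\ 0\le\zeta\le Z,\ V\in\mathcal V\big\}.$$
For hard constraints, $I=[0,C]$ and $\mathcal V=\{0\}$.

Clipping has the same effect as decreasing $\zeta$, so it only restricts the cost advantage to $I$. For hard constraints, the minimal feasible costs of Yue et al. (2025a, Lemma 4.4) are those positive exactly on $\{A^E>0\}$. Their closure is $\mathcal C^\infty_{\mathfrak P}$.

The analysis of Yue et al. uses the bound $\zeta\le C/\Delta$. This does not follow from $c\le C$, since a pair with a small advantage may carry cost $C$. We therefore treat it as a normalization: their bounds correspond to $Z=C/\Delta$.

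### 4.2 Error Propagation

**Definition 4.2** (Uniform Optimality Criterion). Let $D$ be the Hausdorff distance between sets of costs induced by
$$\operatorname{dist}(c,\widehat c)=\sup_{\pi,a}\big|Q^{c,\pi}(s_0,a)-Q^{\widehat c,\pi}(s_0,a)\big|,$$
with both values computed in the true model. An algorithm is *$(\varepsilon,\delta)$-correct* if its output satisfies $D(\mathcal C^Z_{\mathfrak P},\widehat{\mathcal C})\le\varepsilon$ with probability at least $1-\delta$.

Definition 4.9 of Yue et al. (2025a) restricts the supremum to optimal policies of the true or the estimated CMDP. Our criterion therefore implies theirs.

Given an estimate $\widehat A$ of $A^E$, we return
$$\widehat{\mathcal C}^Z[\widehat A]=\big\{\mathrm{clip}_I(\zeta\widehat A)+(1-\gamma)V(s_0):\ 0\le\zeta\le Z,\ V\in\mathcal V\big\}.$$
Each shaping term is replaced by an equivalent constant. This follows the quotient-space view suggested in Section 8 of Yue et al. (2025a).

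**Lemma 4.3** (Error Propagation). *For finite $Z$,*
$$D\big(\mathcal C^Z_{\mathfrak P},\widehat{\mathcal C}^Z[\widehat A]\big)\le\big\|\min\{2C,\ Z|\widehat A-A^E|\}\big\|_*.$$
*For $Z=\infty$,*
$$D\big(\mathcal C^\infty_{\mathfrak P},\widehat{\mathcal C}^\infty[\widehat A]\big)\le2C\,\big\|\mathbf 1\{\operatorname{sgn}\widehat A\ne\operatorname{sgn}A^E\}\big\|_*.$$

For soft constraints, Yue et al. also require the shaped cost to lie in $[0,C]$. This gives the *boxed set*
$$\big\{c=\zeta A^E+(E-\gamma P)V:\ 0\le\zeta\le C/\Delta,\ V\ge0,\ 0\le c\le C\big\}.$$
It is contained in our set with $I=[-C,C]$ and $\mathcal V=\mathbb R_{\ge0}^{\mathcal S}$.

Our results also apply directly to a part of it. Suppose $b=(1-\gamma)\epsilon\le C/2$, and take $I=[-b,C-b]$ and $\mathcal V=\{V\ge0:V(s_0)=\epsilon\}$. The constant potential $\epsilon$ gives each cost an equivalent in $[0,C]$. Intersecting with the box then changes no distance, and all recovered costs lie in $[0,C]$.

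The entire boxed set, however, depends on states that cannot be reached.

**Proposition 4.4.** *Let $C=1$ and $\gamma=0.9$. There are two four-state problems such that every online algorithm, on one of them, misses the boxed set by more than $0.1$ with probability at least $1/2$. This holds for every sample size.*

## 5. Efficient Exploration for ICRL

SCOUT takes an integer $n\ge12H$ and a confidence level $\delta\in(0,1)$. Put
$$B=\lceil2H\rceil,\qquad \ell=\ln\frac{7SAn}{\delta},\qquad L=2+\ln n,\qquad q=\frac{252\,\ell L^2SAH^2}{n}.$$

A *rollout* from the current state follows the expert for $\lceil H\ln n\rceil$ steps, records the discounted reward, and resets. Let $m(s)$ be the current number of rollouts started at $s$, and put
$$\kappa(s)=\min\{1,\ \ell A/m^+(s)\}.$$

Steps inside rollouts do not count as visits. The visits to each pair are divided into consecutive *stages* of lengths $e_1=B$ and $e_{j+1}=\lfloor(1+1/B)e_j\rfloor$. The algorithm maintains an uncertainty $h(s,a)$ and an exploration value $U(s,a)$. We write $U(s)=\max_aU(s,a)$.

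**Algorithm 1** (SCOUT).

1. Run $\lceil n/B\rceil$ rollouts from $s_0$. Set $h\equiv U\equiv1$ and $s_1=s_0$.
2. For $t=1,\dots,n$:
   - Play $a_t\in\arg\max_aU(s_t,a)$ and observe $s'_t$. Record $y_t=2h(s_t,a_t)+\gamma U(s'_t)$ and $\xi_t=\kappa(s_t)+\kappa(s'_t)$.
   - Let $t_1,\dots,t_N$ be the visits to $(s_t,a_t)$ so far, and let $\theta_N=(\ell B+\sum_{i\le N}\xi_{t_i})/N$. If $\theta_N<h(s_t,a_t)$, set $h(s_t,a_t)=\theta_N$ and $N^*(s_t,a_t)=N$.
   - If this visit completes a stage $T$ of the pair, set $U(s_t,a_t)\leftarrow\min\{U(s_t,a_t),\ (2\ell+\sum_{u\in T}y_u)/|T|\}$.
   - If $|\{u\le t:s'_u=s'_t\}|$ is a multiple of $B$, run a rollout from $s'_t$ and set $s_{t+1}=s_0$. Otherwise set $s_{t+1}=s'_t$.
3. Let $\widehat V(s)$ be the mean return of the rollouts from $s$, or $0$ if there are none. If $h(s,a)=1$, output $\widehat A(s,a)=0$. Otherwise use the first $N=N^*(s,a)$ visits to the pair and output
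$$\widehat A(s,a)=r(s,a)+\frac\gamma N\sum_{i\le N}\widehat V(s'_{t_i})-\widehat V(s).$$

There are at most $3n/B$ rollouts, each of length at most $H(L-1)$. Hence SCOUT uses at most $2nL$ samples. Below, $h$ without a time index denotes its final value.

### 5.1 Exploration via Reducing Advantage Uncertainty

The next two lemmas hold on a single event of probability at least $1-\delta$, defined in Lemma A.1. The first shows that $h$ controls the estimation error.

**Lemma 5.1** (Advantage Error). *Let $w=\sigma^2/H+H^2/A$. At every pair with $h<1$,*
$$|\widehat A-A^E|\le2\sqrt{wh}+2Hh.$$

The second shows that no policy encounters much uncertainty.

**Lemma 5.2** (Coverage). *For every policy $\pi$ there is a function $d$ with $0\le d\le d^\pi$, vanishing on $\{h=1\}$, such that*
$$\langle d,h\rangle\le q\qquad\text{and}\qquad\|d^\pi-d\|_1\le Hq.$$

The proof views $h(s,a)$ as the probability that a trajectory is stopped at $(s,a)$. It shows that $U$ dominates a logarithmic transform of the largest discounted stopping probability. This transform yields an exact martingale even though $h$ depends on the data. No union bound over value functions is needed, which keeps $q$ linear in $S$.

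**Sample Complexity.** Combining the lemmas with a total variance bound gives our first main result.

**Theorem 5.3** (Sample Complexity of SCOUT). *With probability at least $1-\delta$, for every finite $Z$,*
$$D\big(\mathcal C^Z_{\mathfrak P},\widehat{\mathcal C}^Z[\widehat A]\big)\le2Z\sqrt{q\big(2H(1+\Delta)+H^3/A\big)}+2(C+Z)Hq.$$
*Hence SCOUT is $(\varepsilon,\delta)$-correct with a number of samples bounded by*
$$\widetilde O\left(\frac{Z^2SH^3\big(A(1+\Delta)+H^2\big)}{\varepsilon^2}+\frac{(C+Z)SAH^3}{\varepsilon}\right).$$

The algorithm uses $\Delta$ only to choose $n$, and any upper bound on it suffices. For $Z=C/\Delta$, the bound is $\widetilde O(Z^2SAH^6/\varepsilon^2)$ for all $\varepsilon\le CH$, so it is never worse than the earlier rate. For $\varepsilon\le Z$, its first term dominates and gives the gain stated in the introduction.

### 5.2 Fast Recovery via Thresholding

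We say that $\mathfrak P$ has *gap* $g$ if every nonzero entry of $A^E$ has absolute value at least $g$. Then $\mathcal C^\infty_{\mathfrak P}=\mathcal C^{C/g}_{\mathfrak P}$, and Theorem 5.3 gives a rate of order $1/\varepsilon^2$. Since only signs matter, thresholding does better.

**Theorem 5.4** (Sample Complexity under a Gap). *Suppose $\mathfrak P$ has a known gap $g\le1$, and let $\widehat A_g=\widehat A\,\mathbf 1\{|\widehat A|\ge g/2\}$. With probability at least $1-\delta$,*
$$D\big(\mathcal C^\infty_{\mathfrak P},\widehat{\mathcal C}^\infty[\widehat A_g]\big)\le\frac{146\,Cq\,(H+H^2/A)}{g^2}.$$
*Hence $\widetilde O\big(CSH^3(A+H)/(g^2\varepsilon)\big)$ samples suffice.*

Yue et al. return the feasible set of an estimated problem. Our guarantees can be put in that form too.

**Corollary 5.5.** *For hard constraints, the sample bounds of Theorems 5.3 and 5.4 also hold for an output of the form $\mathcal C^Z_{\widehat{\mathfrak P}}$, where $\widehat{\mathfrak P}$ is an ICRL problem selected from the same data.*

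## 6. Lower Bounds for ICRL

The next theorem allows adaptive sampling, adaptive stopping and arbitrary real-valued output costs. It holds for every $I$ and $\mathcal V$ in Definition 4.1.

**Theorem 6.1** (Lower Bounds). *Let $8\le S\le2^H$, $A\ge3$ and $\delta\le1/4$. The following hold for a universal constant $c_0>0$, even if the expert is deterministic and known.*

*(a) Let $Z<\infty$, $0<\Delta\le H/4$ and $\varepsilon\le H\min\{C,Z\Delta\}/6400$. Suppose an algorithm is $(\varepsilon,\delta)$-correct on all problems with $\|A^E\|_\infty=\Delta$. On one of them, its expected number of samples is at least*
$$c_0\,\frac{Z^2SH^3\big(A(1+\Delta)+H^2\big)}{\varepsilon^2}\,\ln\frac1\delta.$$
*This remains true with a generative model.*

*(b) Let $Z=\infty$, $g\le H/64$ and $\varepsilon\le CH/3200$. Suppose an online algorithm is $(\varepsilon,\delta)$-correct on all problems with gap $g$. On one of them, its expected number of samples is at least*
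$$c_0\,\frac{CSH^3(A+H)}{g^2\varepsilon}\,\ln\frac1\delta.$$

In these ranges, Theorem 5.4 is optimal up to logarithmic factors. So is Theorem 5.3 when $C\le Z\Delta$ and $\varepsilon\le Z$. In that case, online exploration costs no more than sampling from a generative model.

For hard constraints, the bounds also constrain algorithms under the weaker criterion of Yue et al. In our instances the expert loops at $s_0$, and the proof tests only policies that do the same. These policies are optimal whenever the expert is. The bounds therefore apply to every algorithm that returns the feasible set of an estimated problem in which the expert keeps this loop.

## 7. Conclusions

**Summary.** We gave matching upper and lower bounds for recovering feasible cost sets by online exploration. Each rate splits into a per-pair price for learning transitions and a per-state price for evaluating the expert. A gap improves the dependence on accuracy from $1/\varepsilon^2$ to $1/\varepsilon$.

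**Limitations and Future Work.** The results are tabular and use resets. We have not shown that the second term of Theorem 5.3 is necessary, and the lower bounds assume $S\le2^H$. We do not claim that the model selection in Corollary 5.5 is computationally efficient. The complexity of the boxed set under a reachability assumption remains open.

## 8. Discussions

**Optimality under Soft Constraints.** The representation behind Definition 4.1 does not by itself make the expert optimal under a soft constraint. Consider one state whose actions have reward advantages $(0,\frac12,-\frac14)$ and cost advantages $(0,\frac14,-\frac14)$. An even mixture of the last two actions has the expert's cost and a larger reward.

One remedy is to require $V(s_0)=\epsilon$ and to use cost advantages
$$\zeta_1\max\{A^E,0\}+\zeta_2\min\{A^E,0\},\qquad 0\le\zeta_2\le\lambda\le\zeta_1\le C/\Delta,$$
for some scalar $\lambda>0$. These dominate $\lambda A^E$, so every policy with more reward than the expert exceeds the budget. Theorem 5.3 covers this family too. Its proof only needs each cost advantage to be a known $Z$-Lipschitz function of $A^E(s,a)$, clipped to $[-C,C]$.

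## Appendix A. Proofs of Theoretical Results

We repeatedly use the telescoping identity
$$\langle d^\pi,(E-\gamma P)V\rangle=V(s_0),\tag{1}$$
valid for every $\pi$ and $V$. The symbols $h_t$, $U_t$ and $\kappa_t$ denote values just before step $t$ of Algorithm 1, so that $h=h_{n+1}$. All three are nonnegative and nonincreasing in $t$.

### A.1 Proof of Lemma 4.3

For finite $Z$, match the costs $c$ and $\widehat c$ that have the same $(\zeta,V)$. By (1), the shaping term and the constant $(1-\gamma)V(s_0)$ each contribute $V(s_0)$ to every Q-value at $s_0$. Playing $a$ and then following $\pi$ is itself a policy. Therefore
$$\operatorname{dist}(c,\widehat c)\le\|\mathrm{clip}_I(\zeta A^E)-\mathrm{clip}_I(\zeta\widehat A)\|_*.$$
Each map $x\mapsto\mathrm{clip}_I(\zeta(s,a)x)$ is $Z$-Lipschitz with values in $[-C,C]$, which gives the first bound.

For $Z=\infty$, neither set changes when $A^E$ and $\widehat A$ are replaced by their signs. The same matching then gives the second bound. ∎

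### A.2 Proof of Proposition 4.4

Take states $s_0,x,y,z$ and actions $0,1$, with the expert always playing $0$. At $s_0,x,y$, action $0$ is a loop with reward $1/2$. Action $1$ moves $s_0\to x\to y\to y$, with rewards $0,0,1$.

At the unreachable state $z$, both actions have reward $1/2$. In the first problem they are loops. In the second, action $0$ leads to $s_0$ and action $1$ leads to $y$.

In both problems $V^E\equiv H/2$, and action $1$ has advantages $(-\frac12,-\frac12,\frac12,0)$. Hence $C/\Delta=2$. The two problems give the same law of observations and the same distance $D$. By the triangle inequality, it suffices to show that their boxed sets are at distance at least $0.3$.

Let $\pi$ play $1$ at $x$ and $0$ elsewhere. In the first problem, take $\zeta\equiv2$ and $V=(1.9,1,0,0)$. The resulting cost is $(0.19,0.1,0,0)$ on action $0$ and $(0,0,1,0)$ on action $1$. It lies in the box, and
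$$Q^{c,\pi}(s_0,0)=1.9,\qquad Q^{c,\pi}(s_0,1)=0.$$

Let $c'$ be a boxed cost of the second problem, with potential $V'$. Then
$$\gamma(V'(s_0)-V'(y))=c'(z,1)-c'(z,0)\le1.$$
If $\operatorname{dist}(c,c')\le0.3$, then $V'(s_0)=Q^{c',\pi}(s_0,0)\ge1.6$. It follows that
$$Q^{c',\pi}(s_0,1)\ge\gamma^2V'(y)\ge0.81\cdot1.6-0.9>0.3,$$
a contradiction. ∎

### A.3 Proof of Lemma 5.1

Let $W_t\in[0,1]^{\mathcal S\times\mathcal A}$ be the unique solution of
$$W_t(s,a)=h_t(s,a)+\gamma\big(1-h_t(s,a)\big)(PW_t)(s,a),\qquad W_t(s)=\max_aW_t(s,a).\tag{2}$$
The right side is a contraction that is monotone in both $W_t$ and $h_t$. Hence $W_t$ is nonincreasing in $t$. It is determined by the data collected before step $t$.

Define $f(x)=-\log_2(1-x/2)$. On $[0,1]$ this function is convex, with $f(0)=0$, $f(1)=1$ and $1/2\le f'\le2$.

**Lemma A.1** (Good Event). *With probability at least $1-\delta$, the following hold together.*

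1. *For every state, $|\widehat V-V^E|(s)\le H\min\{1,\sqrt{\ell/m^+(s)}\}$, where $m$ is the final count.*
2. *For every pair and every $N$, the mean of $\gamma V^E$ over its first $N$ successors is within $\sqrt{2\sigma^2\ell/N}+2H\ell/(3N)$ of $\gamma PV^E$.*
3. *For $N\ge2$, the sample standard deviation of these values is within $H\sqrt{2\ell/(N-1)}$ of $\sigma$.*
4. *For every completed stage $T$ of every pair $(s,a)$,*
$$\sum_{t\in T}f\big((PW_t)(s,a)\big)\le\sum_{t\in T}f\big(W_t(s'_t)\big)+2\ell.$$

*Proof.* Generate in advance an i.i.d. sequence of successors for each pair and an i.i.d. sequence of rollouts for each state. This does not change the law of the algorithm. All counts are at most $n$.

For a fixed state and count $m\ge1$, Hoeffding's inequality bounds the sampling error by $H\sqrt{\ell/(2m)}$, except with probability $2e^{-\ell}$. Truncation adds a bias of at most $H/n$. Since $n\ge12$, $m\le n$ and $\ell\ge1$, the sum is at most $H\sqrt{\ell/m}$. The error is also always at most $H$. This gives item 1.

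For a fixed pair and $N$, item 2 is Bernstein's inequality. Item 3 is Theorem 10 of Maurer & Pontil (2009), rescaled to $[0,H]$, with the sample variance normalized by $N-1$. Each fails with probability at most $2e^{-\ell}$.

For item 4, fix a pair and a stage index. Let $T$ be the set of steps $t\le n$ in that stage. Both $W_t$ and the event $\{t\in T\}$ are determined before $s'_t$ is drawn. Therefore
$$M=\prod_{t\in T}\frac{1-W_t(s'_t)/2}{1-(PW_t)(s,a)/2}$$
is the final value of a nonnegative martingale with mean one. By Markov's inequality, $\log_2M\le\ell/\ln2\le2\ell$ except with probability $e^{-\ell}$. This is item 4.

The total failure probability is at most $7SAne^{-\ell}=\delta$. ∎

**Final proof of Lemma 5.1.** Considering the cases $\kappa_t(x)<1$ and $\kappa_t(x)=1$, item 1 gives, for every $x$ and $t$,
$$|\widehat V-V^E|(x)\le H\big(\sqrt{\kappa_t(x)/A}+\kappa_t(x)\big).\tag{3}$$

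Fix a pair with $h<1$, and let $N=N^*(s,a)$. Since $h=\theta_N$, we have $\ell/N\le h/B$ and $\frac1N\sum_{i\le N}\xi_{t_i}\le h$. By (3) and concavity, replacing $\widehat V$ by $V^E$ changes $\widehat A(s,a)$ by at most
$$\frac HN\sum_{i\le N}\Big(\sqrt{2\xi_{t_i}/A}+\xi_{t_i}\Big)\le\sqrt{2H^2h/A}+Hh.$$
By item 2 and $B\ge2H$, the remaining error is at most $\sqrt{\sigma^2h/H}+h/3$. Add the two bounds and use $\sqrt x+\sqrt{2y}\le2\sqrt{x+y}$. ∎

### A.4 Proof of Lemma 5.2

**Lemma A.2** (Optimism). *On the good event, $U_t\ge f(W_t)$ for all $t\le n+1$.*

*Proof.* We use induction on $t$. The claim holds at $t=1$ because $U_1\equiv1$. Since $W_t$ is nonincreasing, only a newly assigned value needs checking.

Suppose a stage $T$ of $(s,a)$ ends at step $t$. For $u\in T$, equation (2), the bound $f'\le2$ and the inequality $f(\gamma x)\le\gamma f(x)$ give
$$f(W_u(s,a))\le2h_u(s,a)+\gamma f\big((PW_u)(s,a)\big).$$
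By the induction hypothesis and item 4,
$$2\ell+\sum_{u\in T}y_u\ \ge\ 2\ell+\sum_{u\in T}\big[2h_u(s,a)+\gamma f(W_u(s'_u))\big]\ \ge\ \sum_{u\in T}f(W_u(s,a)).$$
The last sum is at least $|T|\,f(W_{t+1}(s,a))$. ∎

**Lemma A.3** (Total Uncertainty). *On every run, $G:=\sum_{t\le n}h_t(s_t,a_t)\le3\ell SABL^2$.*

*Proof.* Call step $t$ an *arrival* at $s'_t$. Before the $k$-th arrival at $s$, at least $\lfloor(k-1)/B\rfloor$ rollouts have started there. Hence
$$\sum_t\kappa_t(s'_t)\le S\cdot\ell AB\sum_{i=0}^n\frac1{i^+}\le\ell SABL.$$
If $s_t\ne s_0$, then $s_t=s'_{t-1}$ and $\kappa_t(s_t)\le\kappa_{t-1}(s'_{t-1})$. If $s_t=s_0$, the initial rollouts give $\kappa_t(s_t)\le\ell AB/n$. Thus $\sum_t\xi_t\le3\ell SABL$.

The uncertainty of a pair is $1$ at its first visit and at most $\theta_N$ at visit $N+1$. Since $\sum_{N\le n}1/N\le L-1$,
$$G\le SA+(L-1)\Big(\ell SAB+\sum_t\xi_t\Big)\le3\ell SABL^2.\qquad∎$$

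**Lemma A.4** (Decay of the Exploration Value). *On every run, $U_{n+1}(s_0)\le q/2$.*

*Proof.* Put $X=\sum_{t\le n}U_t(s_t)$ and $Y=\sum_{t\le n}U_t(s'_t)$. We bound $X$ from both sides.

**Part I.** Since $e_{j+1}\ge(1+\frac1{2B})e_j$, each pair completes at most $J=3BL$ stages. By greediness, $U_t(s_t)=U_t(s_t,a_t)$. The first stages contribute at most $SAB$ to $X$.

During stage $j+1$ of a pair, its value is at most $(2\ell+\sum y_u)/e_j$, where the sum is over stage $j$. Stage $j+1$ has at most $(1+1/B)e_j$ visits. Therefore
$$X\le SAB+(1+1/B)\,(2G+\gamma Y+2\ell SAJ).\tag{4}$$

**Part II.** Let $R$ be the set of steps followed by a rollout. These are the arrivals numbered $B,2B,\dots$ at each state, so $|R|\ge n/B-S$. The value of a state is nonincreasing over its arrivals, so
$$\sum_{t\in R}U_t(s'_t)\le Y/B.$$

For $t\notin R$ we have $s_{t+1}=s'_t$. The total decrease $\sum_t\sum_s(U_t(s)-U_{t+1}(s))$ is at most $S$. Using $U_1(s_1)=1\ge U_{n+1}(s_{n+1})$, we obtain
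$$X\ge\sum_{t\le n}U_{t+1}(s_{t+1})\ge(1-1/B)Y-S+|R|\,U_{n+1}(s_0).\tag{5}$$

Since $B\ge2H$, we have $(1+1/B)\gamma\le1-1/B$. Combining (4), (5) and Lemma A.3 gives
$$\frac nB\,U_{n+1}(s_0)\le2S+SAB+3G+3\ell SAJ\le14\,\ell SABL^2.$$
The claim follows from $B\le3H$. ∎

**Final proof of Lemma 5.2.** Lemmas A.2 and A.4 and the bound $f(x)\ge x/2$ give $W_{n+1}(s_0)\le q$.

Fix the data and run $\pi$ on a fresh trajectory from time $0$. At each visited pair, flip a coin with success probability $h(s,a)$. Let $\tau\in\{0,1,\dots,\infty\}$ be the time of the first success.

Equation (2) is the Bellman optimality equation of the MDP that pays $1$ at time $\tau$ and then stops. Hence $\mathbb E\gamma^\tau\le q$. Define
$$d(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,\ a_t=a,\ \tau>t).$$
Then $0\le d\le d^\pi$, and $d$ vanishes on $\{h=1\}$. Moreover,
$$\langle d,h\rangle\le\sum_t\gamma^t\,\mathbb E\big[h(s_t,a_t)\mathbf 1\{\tau\ge t\}\big]=\mathbb E\gamma^\tau\le q,$$
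and $\|d^\pi-d\|_1=\mathbb E\sum_{t\ge\tau}\gamma^t=H\,\mathbb E\gamma^\tau\le Hq$. ∎

### A.5 Proof of Theorem 5.3

Write $V=V^E$. Then
$$\sigma^2\le\big[\gamma P(V^2)-E(V^2)\big]+(EV-\gamma PV)(EV+\gamma PV).$$
By (1), the first bracket has nonpositive inner product with $d^\pi$. In the second term, $EV-\gamma PV=r-A^E\le1+\Delta$ and $0\le EV+\gamma PV\le2H$. Hence $\langle d^\pi,\sigma^2\rangle\le2H^2(1+\Delta)$, and so
$$\langle d^\pi,w\rangle\le2H(1+\Delta)+H^3/A.$$

Take $d$ from Lemma 5.2. By Lemma 5.1 and the Cauchy–Schwarz inequality,
$$\begin{aligned}\big\langle d^\pi,\min\{2C,Z|\widehat A-A^E|\}\big\rangle&\le2CHq+Z\big\langle d,\,2\sqrt{wh}+2Hh\big\rangle\\&\le2Z\sqrt{q\,\langle d^\pi,w\rangle}+2(C+Z)Hq.\end{aligned}$$
Take the supremum over $\pi$ and apply Lemma 4.3. Substituting the definition of $q$ and solving for $n$ gives the sample bound. ∎

### A.6 Proof of Theorem 5.4

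Wherever $|\widehat A-A^E|<g/2$, the gap implies $\operatorname{sgn}\widehat A_g=\operatorname{sgn}A^E$. By Lemma 5.1, a sign error at a pair with $h<1$ therefore forces $wh\ge g^2/64$ or $Hh\ge g/8$.

Put $\bar w=H+H^2/A$, so that $w\le\bar w$. At such pairs, using $g\le1$,
$$\mathbf 1\{\operatorname{sgn}\widehat A_g\ne\operatorname{sgn}A^E\}\le h\Big(\frac{64\bar w}{g^2}+\frac{8H}g\Big)\le\frac{72\,\bar wh}{g^2}.$$
By Lemma 5.2, the $\|\cdot\|_*$ seminorm of this indicator is at most $Hq+72\bar wq/g^2\le73\bar wq/g^2$. Lemma 4.3 completes the proof. ∎

### A.7 Proof of Corollary 5.5

Fix a pair with $h<1$, and note that $N=N^*>\ell B\ge2$. Let $\widehat\sigma$ be the sample standard deviation of $\gamma\widehat V(s'_{t_i})$ for $i\le N$.

Item 1 of Lemma A.1 gives $|\widehat V-V^E|^2\le H^2\kappa_t$ for all $t$. The sample standard deviation is a seminorm, so replacing $\widehat V$ by $V^E$ changes it by at most $H\sqrt{2h}$. Item 3 adds at most $H\sqrt{2h}$. Thus $|\widehat\sigma-\sigma|\le3H\sqrt h$.

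Put $\widehat w=\widehat\sigma^2/H+H^2/A$. Then $|\sqrt{\widehat wh}-\sqrt{wh}|\le3Hh$. The observable width $\omega=2\sqrt{\widehat wh}+8Hh$ therefore satisfies
$$|\widehat A-A^E|\le\omega\le2\sqrt{wh}+14Hh.$$

Choose any problem $\widehat{\mathfrak P}$ whose advantage $\widetilde A$ satisfies $|\widetilde A-\widehat A|\le\omega$ on $\{h<1\}$. For Theorem 5.4, also require gap $g$. On the good event, the true problem is one such choice.

For hard constraints, $\mathcal C^Z_{\widehat{\mathfrak P}}=\widehat{\mathcal C}^Z[\widetilde A]$. Moreover, $\widetilde A$ satisfies Lemma 5.1 with the right side multiplied by $8$, and thresholding leaves it unchanged in the gap case. Both proofs therefore go through with larger constants. ∎

### A.8 Proof of Theorem 6.1

The assumptions imply $H\ge3$. Fix parameters $0<\Delta\le H/4$, $0<\alpha\le\Delta/4$ and $0<\rho\le1$. Put
$$p=\frac{1+2\Delta}{2H}\le\frac12,\qquad p'=\frac{2\Delta}{\gamma H}\le1.$$
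Let $k$ be the largest power of two with $5k+3\le S$. Then $k\ge S/16$.

**The base problem.** The states are:

- the initial state $s_0$, a gate $v$, and absorbing states $\top$ and $\bot$;
- a complete binary tree with leaves $u_1,\dots,u_k$;
- three further states $x_i,u_i^+,u_i^-$ for each leaf.

Any remaining states are isolated and absorbing. The reward is $1$ at $\top$ and $u_i^+$, $0$ at $\bot$ and $u_i^-$, and $1/2$ elsewhere.

The actions are $0,\dots,A-1$, and the expert plays $0$. This action is a loop except at $x_i$. There it stays with probability $\gamma$ and moves to each of $\top,\bot$ with probability $1/(2H)$. The other actions behave as follows.

| State | Effect of an action $a\ne0$ |
|---|---|
| $s_0$ | move to $v$ |
| $v$ | move to the root with probability $\rho/H$, otherwise stay |
| internal tree node | move left if $a=1$, otherwise right |
| $u_i$ | move to $x_i$ with probability $\gamma$, otherwise to $s_0$ |
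| $x_i$ | move to each of $u_i^\pm$ with probability $p$, otherwise to $u_i$ |
| $u_i^\pm$ | move to $u_i$ with probability $p'$, otherwise stay |

The value $V^E$ is $H$ times the reward of the state. The only nonzero advantages are $A^E(u_i^\pm,a)=\mp\Delta$ for $a\ne0$.

**The alternatives.** Call actions $2j-1$ and $2j$ *twins*. There are $\lfloor(A-1)/2\rfloor\ge A/4$ twin pairs. Suppose two probabilities $(z,z)$ in a transition row are changed to $(z(1+\beta),z(1-\beta))$, with $0\le\beta\le1/2$. The KL divergence from the old row to the new one is $-z\ln(1-\beta^2)\le2z\beta^2$.

*Type I, indexed by $i$ and a twin pair.* For both twins at $x_i$, change the probabilities of $u_i^\pm$ to $p(1\pm\beta)$, where
$$\beta=\frac{\alpha}{\gamma pH}\le\frac{4\alpha}{1+2\Delta}\le\frac12.$$
The value $V^E$ is unchanged, and both twins now have advantage $\alpha$. Each changed row has divergence at most $16\alpha^2/(H(1+2\Delta))$.

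*Type II, indexed by $i$.* For action $0$ at $x_i$, change the probabilities of $\top$ and $\bot$ to $(1-\beta)/(2H)$ and $(1+\beta)/(2H)$, where
$$\beta=\frac{2(1+\gamma)\alpha}{\gamma H}\le\frac{6\alpha}H\le\frac12.$$
The change $\eta$ in $V^E(x_i)$ solves $\eta=\gamma(\gamma\eta-\beta/2)$, so $\eta=-\alpha$. No other value changes. For $a\ne0$ we get $A^E(x_i,a)=\alpha$ and $A^E(u_i,a)=-\gamma^2\alpha$. The changed row has divergence at most $36\alpha^2/H^3$. We associate the twins $1,2$ with this alternative.

All these problems have $\|A^E\|_\infty=\Delta$ and gap $\alpha/4$.

**A correct output distinguishes each alternative from the base.** Fix an alternative, with state $x_i$ and twins $a,a'$. Let $\pi_a$ play $0$ at $s_0$, steer toward $u_i$ in the tree, play $a$ at $x_i$, and play $1$ elsewhere. Define $\pi_{a'}$ likewise.

Let $\nu$ be the discounted number of visits to $x_i$ when these policies follow the initial pair $(s_0,1)$. The discounted probability of returning from $x_i$ to itself is
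$$\gamma^3\Big(1-2p+2p\,\frac{2\Delta}{1+2\Delta}\Big)=\gamma^4.$$
Using $\log_2k\le H$, $\gamma^H\ge1/4$ and $\gamma\ge1/2$, we get
$$\nu=\gamma^{3+\log_2k}\cdot\frac{\gamma\rho}{1+\gamma\rho}\cdot\frac1{1-\gamma^4}\ge\frac{\rho H}{384}.$$
This value is the same for both policies and in both problems. Within each problem the twins have identical rows. Hence, for every real function $c$,
$$Q^{c,\pi_a}(s_0,1)-Q^{c,\pi_{a'}}(s_0,1)=\nu\,\big(c(x_i,a)-c(x_i,a')\big).$$

Define $\Gamma(\mathcal C)=\sup_{c\in\mathcal C}\big(c(x_i,a)-c(x_i,a')\big)$. In either problem, two sets at distance at most $\varepsilon$ have values of $\Gamma$ within $2\varepsilon/\nu$.

Shaping cancels between twins. The true set thus has $\Gamma=0$ in the base and $\Gamma\ge\min\{C/2,Z\alpha\}$ in the alternative. Suppose that
$$\min\{C/2,\ Z\alpha\}\ge\frac{1600\,\varepsilon}{\rho H}.\tag{6}$$
The right side exceeds $4\varepsilon/\nu$. So the event $\{\Gamma(\widehat{\mathcal C})\le2\varepsilon/\nu\}$ has probability at least $1-\delta$ in the base and at most $\delta$ in the alternative.

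**Change of measure.** Let $\mathbb E_0$ denote expectation in the base problem, and let $N$ be the total number of samples. We may assume $\mathbb E_0N<\infty$. We apply the chain rule and data processing for KL divergence to the event above (Kaufmann et al., 2016, Lemma 1; see Domingues et al., 2021, for MDPs). For each alternative kernel $P'$, this gives
$$\sum_{s,a}\mathbb E_0[N(s,a)]\;\mathrm{KL}\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big)\ge\ln\frac1{2.4\,\delta},$$
where $N(s,a)$ counts the samples at $(s,a)$.

Distinct alternatives change disjoint sets of rows. Let $N_x$ count all samples at $x_1,\dots,x_k$. Summing over the alternatives gives
$$\mathbb E_0N_x\ge\frac{S}{16\,\alpha^2}\left(\frac{AH(1+2\Delta)}{64}+\frac{H^3}{36}\right)\ln\frac1{2.4\,\delta}.\tag{7}$$

**The price of passing the gate.** Let $\Psi$ equal $H$ at each $x_i$, $H-1$ on the tree and at each $u_i^\pm$, and $0$ elsewhere. In the base problem, one step changes $\Psi$ in expectation by $-1$ at $x_i$, by at most $\rho$ at $v$, and by $0$ elsewhere. A reset cannot increase $\Psi$.

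Since $\Psi\ge0$ and $\Psi(s_0)=0$, optional stopping shows that every online algorithm satisfies
$$\mathbb E_0N\ge\mathbb E_0N_x/\rho.\tag{8}$$
For $\rho=1$, inequality (8) also holds with a generative model, because $N\ge N_x$.

**Choice of parameters.** For part (a), take $\rho=1$ and $\alpha=1600\varepsilon/(ZH)$. The assumption on $\varepsilon$ ensures both $\alpha\le\Delta/4$ and (6).

For part (b), take $\Delta=H/4$, $\alpha=4g$ and $\rho=3200\varepsilon/(CH)$. The assumptions ensure $\alpha\le\Delta/4$, $\rho\le1$ and (6), and all the problems have gap $g$.

In each case, (7) and (8) give the stated bound. ∎
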